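# THE PRICE OF OMITTING THE RANDOM PROBE FROM RANDOMIZED $C_L$ AND GCV IN RIDGE REGRESSION

Claude

*Autonomous unpublished manuscript*

Randomized $C_L$ and GCV apply each candidate smoother twice: to the data, and to a simulated probe vector. Girard (1991) proved that these procedures are asymptotically optimal. We determine what remains possible when the smoothers are applied to the data only, for Gaussian white noise and prediction loss, in the worst case over signals and designs (multiple eigenvalues being allowed). When the variance $\sigma^2$ is known, the best oracle factor is exactly 2. It is attained by minimizing $h\{\mathrm{RSS}(h)-n\sigma^2\}$ over the ridge parameter $h$. For every design, the total risk of this rule is at most twice the oracle risk plus $2\sigma^2(n/\pi)^{1/2}$, up to terms of smaller order. No choice of $h$ made without a probe can improve either constant. When the variance is unknown, no estimator without a probe is consistent on all the problems covered by Girard's theorem.

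*Key words and phrases.* Randomized GCV, $C_L$, ridge regression, discrepancy principle, Krylov methods, oracle inequality, lower bounds.

## 1. Introduction.

Consider the linear model

$$\mathbf y=\mathbf f+\mathbf e,\qquad \mathbf f=X\mathbf g,\qquad \mathbf e\sim\mathcal N(0,\sigma^2I),$$

with $n$ observations. We call the pair $(X,\mathbf f)$ a *problem*, and usually leave its dependence on $n$ implicit. The ridge estimate of $\mathbf f$ is $M(h)\mathbf y$, where

$$M(h)=X(X^tX+hI)^{-1}X^t,\qquad 0<h<\infty .$$

The matrices $M(0)$ and $M(\infty)=0$ are defined as limits. The residual sum of squares, the loss and the total oracle risk are

$$\mathrm{RSS}(h)=\|(I-M(h))\mathbf y\|^2,\qquad L_n(h)=n^{-1}\|\mathbf f-M(h)\mathbf y\|^2,\qquad R_n=\inf_h nEL_n(h).$$

The *inefficiency* of a selector $\tilde h$ is $L_n(\tilde h)/\inf_hL_n(h)$. The selector is asymptotically optimal (a.o.) when this ratio tends to 1 in probability.

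Li (1986) proved this property for $C_L$ [Mallows (1973)] and for GCV [Craven and Wahba (1979)], under conditions recalled below. Both criteria involve $\operatorname{tr}M(h)$, which is not directly available when $M(h)$ is accessed through a linear solver. Girard (1989) proposed to estimate it from $\langle\mathbf w,M(h)\mathbf w\rangle$, with a simulated standard normal *probe* $\mathbf w$. Girard (1991) showed that one probe suffices for asymptotic optimality, and Girard (1998) studied the second-order effect of the number of probes.

The procedure still solves two systems for each trial value of $h$, and only one of them produces an estimate. We ask how much of Girard's theorem survives when the number of probes is reduced from one to zero.

An estimator $\tilde{\mathbf f}$, or a selector $\tilde h\in[0,\infty]$, will be called *probe-free* if it is a measurable function of $\mathbf y$, of the whole path $\{M(h)\mathbf y:h>0\}$, and of an independent auxiliary random variable. It may depend on $n$, and on $\sigma$ when $\sigma$ is known. It has no other access to $X$.

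Our lower bounds in fact allow it to use the projections of $\mathbf y$ on all the eigenspaces of $XX^t$, and $X$ is symmetric and nonnegative in our examples. They therefore cover the residual method, the L-curve, the quasi-optimality rule, and any procedure computed from a Lanczos or Golub–Kahan process started at $\mathbf y$. This includes GCV applied to the projected problem in hybrid methods [see Chung and Gazzola (2024)].

The classical probe-free selector is the residual method, or discrepancy principle, which solves $\mathrm{RSS}(h)=n\sigma^2$ [Morozov (1966)]. Its tendency to oversmooth is well documented [Hall and Titterington (1987)]. The results closest to ours concern this method.

For truncated singular value decompositions, Blanchard, Hoffmann and Reiß (2018a) compare it with an oracle that balances bias and variance. The risk of that oracle is within a factor 2 of the best, and their remainder includes a term of order $\sigma^2n^{1/2}$. They also show that this order is a barrier for sequential stopping rules. For general filters, including ridge regression, Blanchard, Hoffmann and Reiß (2018b) and Celisse and Wahl (2021) obtain oracle inequalities with constants that depend on the decay of the eigenvalues. Without such conditions, the bound of Celisse and Wahl has $\sigma^2\operatorname{tr}M(h)$ in place of the true variance $\sigma^2\operatorname{tr}M^2(h)$. Indeed, the residual method has no oracle factor valid for all designs (Remark 2.1). Lower bounds for stopping rules do not answer our question, since a probe-free rule sees the entire path.

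For known $\sigma$, we propose to minimize the convex function

$$\Psi(h)=h\{\mathrm{RSS}(h)-n\sigma^2\}.\tag{1.1}$$

In Section 2 we show that its minimizer $\hat h$ satisfies, for every $n$ and every problem,

$$\{nEL_n(\hat h)\}^{1/2}\le\{2R_n+2\sigma^2(n/\pi)^{1/2}\}^{1/2}+9\sigma .\tag{1.2}$$

In Section 3 we prove matching lower bounds. Together they give the following answer. *For known $\sigma$, there is a probe-free selector satisfying*

$$nEL_n(\tilde h)\le(1+o(1))\,(\alpha R_n+\beta\sigma^2n^{1/2})\tag{1.3}$$

*uniformly over all problems if and only if $\alpha\ge2$ and $\beta\ge2/\sqrt\pi$.* The factor 2 is necessary even for probe-free estimators that are not ridge estimates.

Write $\lambda_1\ge\dots\ge\lambda_n\ge0$ for the eigenvalues of $XX^t$. The conditions of Li and Girard are:

(A.1) $R_n\to\infty$.

(A.2) $\big(\sum_{i>q}\lambda_i\big)^2\big/\big(n\sum_{i>q}\lambda_i^2\big)\to0$ whenever $q=o(n)$.

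(A.3) $R_n=o(n)$.

Randomized $C_L$, which uses $\sigma$, is a.o. under (A.1). Randomized GCV, which does not, is a.o. under (A.1)–(A.3) [Girard (1991), Theorems 2.2 and 3.4]. We show in Section 3.3 that, when $\sigma$ is unknown, these three conditions do not guarantee even the consistency of any probe-free estimator.

## 2. A probe-free selector with oracle factor 2.

We work in an orthonormal eigenbasis of $XX^t$. Put $m(\lambda,h)=\lambda/(\lambda+h)$, extended by continuity in $h$ to $[0,\infty]$, and $m_i(h)=m(\lambda_i,h)$.

It costs nothing to replace $n\sigma^2$ in (1.1) by any estimate $\delta^2\ge0$ of $\|\mathbf e\|^2$, possibly depending on the data. Since $h\,dm_i/dh=-m_i(1-m_i)$, we then have

$$\Psi'(h)=\sum_i\psi(m_i(h))\,y_i^2-\delta^2,\qquad \psi(m)=(1-m)^2(1+2m).\tag{2.1}$$

The cubic $\psi$ decreases from 1 to 0 on $[0,1]$. Thus $\Psi'$ is nondecreasing, and it extends continuously to $[0,\infty]$. We define

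$$\hat h=\inf\{h\ge0:\Psi'(h)\ge0\},\qquad\inf\emptyset=\infty,$$

so that

$$\Psi'(\hat h)\le0\ \text{ if }\hat h>0,\qquad \Psi'(\hat h)\ge0\ \text{ if }\hat h<\infty.\tag{2.2}$$

The equation $\Psi'(h)=0$ is a modified discrepancy principle. The residual method has $(1-m)^2$ in place of $\psi(m)$, and the Raus–Gfrerer rule has $(1-m)^3$ [Gfrerer (1987)]. We have not found the choice (2.1) in the literature. Its useful feature is the symmetry

$$1-\psi(m)=\psi(1-m)=m^2\{1+2(1-m)\}.\tag{2.3}$$

Thus $\psi$ is comparable with the bias weight $(1-m)^2$, and $1-\psi$ with the variance weight $m^2$. The next lemma turns this observation into the exact constant.

**LEMMA 2.1.** *Let $h_0\in[0,\infty]$ and $h\in(0,\infty)$. There is $\mu\in[-1,1]$, with $\mu\ge0$ if $h\le h_0$ and $\mu\le0$ if $h\ge h_0$, such that for every $\lambda\ge0$ the numbers $m_0=m(\lambda,h_0)$ and $m=m(\lambda,h)$ satisfy*

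$$(1-m_0)^2\le2(1-m)^2+\mu\,\psi(m_0),\tag{2.4}$$

$$m_0^2\le2m^2-\mu\{1-\psi(m_0)\}.\tag{2.5}$$

PROOF. For $\lambda=0$, both inequalities hold with any $\mu\in[-1,1]$. So let $\lambda>0$. If $h_0=\infty$, then $m_0=0$ and $\mu=1$ works. If $h_0=0$, then $m_0=1$ and $\mu=-1$ works.

Suppose that $h\le h_0<\infty$. Set $\rho=h/h_0$, $u=1-m_0$ and

$$\mu=\min\{1,2(1-\rho)\}.$$

We have $1-m\ge\rho u$, $\psi(m_0)\ge u^2$ and $2\rho^2+\mu\ge1$. These three inequalities give (2.4). Next, $m=m_0/\{1-(1-\rho)u\}$, and hence

$$2m^2\ge m_0^2\{2+4(1-\rho)u\}\ge m_0^2\{1+\mu(1+2u)\}.$$

By (2.3), this is (2.5).

If $0<h_0<h$, apply the preceding case to $1/\lambda$, $1/h_0$ and $1/h$. This replaces $m_0,m$ by $1-m_0,1-m$. By (2.3), it exchanges (2.4) and (2.5) and reverses the sign of $\mu$. □

The cross terms between signal and noise are controlled by a standard type of bound for ordered smoothers [cf. Kneip (1994)]. We prove the form we need.

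**LEMMA 2.2.** *Let $\varphi:[0,1]\to[0,\infty)$ be continuous and nondecreasing, and put*

$$W_\varphi(h)=\sum_i\varphi(1-m_i(h))f_ie_i,\qquad v_\varphi(h)=\sum_i\varphi^2(1-m_i(h))f_i^2 .$$

*For any random $\tilde h\in[0,\infty]$,*

$$E|W_\varphi(\tilde h)|\le2\sigma\{Ev_\varphi(\tilde h)\}^{1/2}.$$

PROOF. The coefficients $\varphi(1-m_i(h))$ are nonnegative and nondecreasing in $h$. Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$,

$$E\{W_\varphi(h)-W_\varphi(h')\}^2\le\sigma^2|v_\varphi(h)-v_\varphi(h')|.$$

This remains true after adjoining an index at which $W_\varphi=v_\varphi=0$.

We use the Sudakov–Fernique inequality [Adler and Taylor (2007), Theorem 2.2.3]: of two bounded Gaussian processes with the same mean function, the one with smaller mean squared increments has the smaller expected supremum. With $\mathcal B$ a standard Brownian motion and $c>0$, it yields

$$E\sup_h\{\pm W_\varphi(h)-cv_\varphi(h)\}_+\le E\sup_{s\ge0}\{\sigma\mathcal B(s)-cs\}=\sigma^2/(2c).$$

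Therefore $E|W_\varphi(\tilde h)|\le cEv_\varphi(\tilde h)+\sigma^2/c$. Minimize over $c$. □

To pass from risks to inefficiencies, we recall one result of Li.

**PROPOSITION 2.1** [Li (1986)]. *Under (A.1), $\sup_h|L_n(h)/EL_n(h)-1|\to0$ in probability. In particular, $\inf_hnL_n(h)/R_n\to1$ in probability.*

**THEOREM 2.1.** *For every $n$, every problem and every $\delta^2$,*

$$\{nEL_n(\hat h)\}^{1/2}\le\big\{2R_n+E\big|\delta^2-\|\mathbf e\|^2\big|\big\}^{1/2}+9\sigma.\tag{2.6}$$

*For $\delta^2=n\sigma^2$, inequality (1.2) holds. If moreover $\sigma$ is fixed and $R_n/n^{1/2}\to\infty$, the inefficiency of $\hat h$ is at most $2+o_P(1)$.*

PROOF. Let

$$T(h)=\|(I-M(h))\mathbf f\|^2+\|M(h)\mathbf e\|^2 .$$

For deterministic $h$ we have $ET(h)=nEL_n(h)$. Write $W_1,W_2,W_3$ for the processes of Lemma 2.2 with $\varphi(u)=u$, $u^2$ and $u^2(3-2u)$, respectively. The last function is $\psi(1-u)$.

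Fix $h\in(0,\infty)$ and apply Lemma 2.1 with $h_0=\hat h$ and $\lambda=\lambda_i$. Multiply (2.4) by $f_i^2$ and (2.5) by $e_i^2$, and sum over $i$. By (2.1),

$$\begin{aligned}T(\hat h)&\le2T(h)+\mu\Big\{\sum_i\psi(m_i(\hat h))(f_i^2+e_i^2)-\|\mathbf e\|^2\Big\}\\&=2T(h)+\mu\big\{\Psi'(\hat h)+\delta^2-\|\mathbf e\|^2-2W_3(\hat h)\big\}.\end{aligned}$$

The sign of $\mu$ and (2.2) give $\mu\Psi'(\hat h)\le0$. Hence

$$T(\hat h)\le2T(h)+\big|\delta^2-\|\mathbf e\|^2\big|+2|W_3(\hat h)|.\tag{2.7}$$

Expanding the loss, we also have

$$nL_n(\hat h)=T(\hat h)-2W_1(\hat h)+2W_2(\hat h).\tag{2.8}$$

Put $t=ET(\hat h)$, which is at most $\|\mathbf f\|^2+n\sigma^2$. Since $u^2\le u$ and $u^2(3-2u)\le9u/8$ on $[0,1]$, Lemma 2.2 gives

$$E|W_1(\hat h)|\le2\sigma t^{1/2},\qquad E|W_2(\hat h)|\le2\sigma t^{1/2},\qquad E|W_3(\hat h)|\le\tfrac94\sigma t^{1/2}.\tag{2.9}$$

Let $B=2R_n+E|\delta^2-\|\mathbf e\|^2|$. Take expectations in (2.7) and then the infimum over $h$. We get $t\le B+\frac92\sigma t^{1/2}$, so $t^{1/2}\le B^{1/2}+\frac92\sigma$. By (2.8) and (2.9),

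$$nEL_n(\hat h)\le t+8\sigma t^{1/2}\le(t^{1/2}+4\sigma)^2.$$

This proves (2.6). Inequality (1.2) follows, because Stirling's lower bound for the gamma function gives

$$E|\chi_n^2-n|=\frac{4(n/2)^{n/2}e^{-n/2}}{\Gamma(n/2)}\le2(n/\pi)^{1/2}.$$

Finally, let $R_n/n^{1/2}\to\infty$ and choose $h$ with $nEL_n(h)\le R_n+\sigma^2$. Then $\operatorname{var}T(h)=2\sigma^4\operatorname{tr}M^4(h)=O(R_n)$, so $T(h)/R_n\to1$ in probability. Also $n\sigma^2-\|\mathbf e\|^2=o_P(R_n)$. Since $t=O(R_n)$, the three terms in (2.9) are $o(R_n)$. The last assertion now follows from (2.7), (2.8) and Proposition 2.1. □

**REMARK 2.1.** The residual method satisfies no such theorem, whatever constant replaces 2. Take $\sigma=1$ and fix $\varepsilon\in(0,1/2)$. Let $\lambda_1=1$, $\lambda_2=\dots=\lambda_n=\varepsilon$ and $\mathbf f=(n^{1/2},0,\dots,0)^t$. In probability, uniformly in $h$,

$$L_n(h)\to\frac{h^2}{(1+h)^2}+\frac{\varepsilon^2}{(\varepsilon+h)^2},\qquad \frac{\mathrm{RSS}(h)}n\to\frac{h^2}{(1+h)^2}+\frac{h^2}{(\varepsilon+h)^2}.$$

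The first limit is at most $2\varepsilon$ at $h=\varepsilon^{1/2}$. The second is strictly increasing. Where it equals 1 we have $h^2\ge\varepsilon/(\varepsilon+h)$, which forces $h\ge(\varepsilon/2)^{1/3}$. The limiting loss there is at least $(\varepsilon/2)^{2/3}/4$. The limiting inefficiency is therefore at least a constant times $\varepsilon^{-1/3}$, although $R_n$ is of order $n$.

## 3. Lower bounds.

All three lower bounds come from one construction. It rests on the classical identity

$$(\xi+\sigma\zeta)^2\ \sim\ \sigma^2\chi^2_{1+2J},\qquad J\sim\mathrm{Poisson}\big(\xi^2/(2\sigma^2)\big),\tag{3.1}$$

where, here and below, $\zeta\sim\mathcal N(0,1)$. A strong signal in an eigenspace of dimension one thus has exactly the same energy distribution as pure noise in an eigenspace of suitable random dimension. A probe distinguishes the two cases, because it measures the dimension. After a random rotation, the path of $\mathbf y$ reveals only the energy. Random rotation is a familiar device in lower bounds for trace estimation [e.g., Wimmer, Wu and Zhang (2014)].

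### 3.1. *The construction.*

Take integers $k=k_n$ and real numbers $b=b_n>0$ such that

$$k\to\infty,\qquad k/b\to0,\qquad kb/n\to\eta\in[0,1/8].\tag{3.2}$$

Fix $\sigma^2\in[1,1+\eta]$ and let $S\subset\{1,\dots,k\}$. We assume throughout that $n$ is large.

Independently for $j=1,\dots,k$, draw $\xi_j\sim\mathcal N(b^{1/2},2-\sigma^2)$, then $J_j\sim\mathrm{Poisson}(\xi_j^2/(2\sigma^2))$. Put $N_j=1+2J_j$. Direct computation gives

$$E\xi_j^2=b+2-\sigma^2,\qquad E\sigma^2N_j=b+2,\qquad\operatorname{var}\xi_j^2\le\operatorname{var}\sigma^2N_j\le14b .$$

Let $\gamma=(k/b)^{1/3}$, and let $G$ be the event that all the $\xi_j^2$ and all the $\sigma^2N_j$ lie within $\gamma b$ of $b$. By Chebyshev's inequality, $P(G^c)=O(\gamma)\to0$. Define

$$d_j=1\quad(j\in S),\qquad d_j=N_j\quad(j\notin S),\qquad d_0=n-\sum_{j=1}^kd_j .$$

On $G$ we have $d_j\le2b$ for $j\ge1$, and $d_0\ge n-2kb\ge n/2$.

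Now condition on $G$, and draw an independent orthogonal matrix $Q$ from the Haar distribution. Split its columns into groups of sizes $d_0,\dots,d_k$, and let $P_0,\dots,P_k$ be the projections on their spans. For $j\in S$, call $\mathbf q_j$ the single column in group $j$. Set

$$\tau_j=n^{-2j},\qquad X=\sum_{j=1}^k\tau_j^{1/2}P_j,\qquad\mathbf f=\sum_{j\in S}\xi_j\mathbf q_j .$$

This defines a random problem. We write $\Pi_{S,\sigma}$ for the joint law of the problem and its data. Since

$$M(h)\mathbf y=\sum_{j=1}^km(\tau_j,h)P_j\mathbf y,$$

every probe-free estimator is a possibly randomized function of

$$Z=(P_0\mathbf y,\dots,P_k\mathbf y).$$

Put $a_j=\|P_j\mathbf y\|^2$. The next proposition says that $Z$ is essentially one noisy measurement of the number

$$\nu(S,\sigma)=\sigma^2(n-|S|)-(b+2)(k-|S|).$$

In particular, the position of $S$ is hidden.

**PROPOSITION 3.1.** *There is a Markov kernel, depending on neither $S$ nor $\sigma$, which maps $\mathcal N(\nu(S,\sigma),2n)$ to a law within total variation distance $C\eta^{1/2}+o(1)$ of the law of $Z$ under $\Pi_{S,\sigma}$. Here $C$ is an absolute constant, and the $o(1)$ is uniform in $S$.*

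PROOF. Write $\mathbf e=Q\mathbf e'$, where $\mathbf e'\sim\mathcal N(0,\sigma^2I)$ is independent of $Q$ and of $(\xi,J)$. Then $Z$ is obtained by applying $Q$ to $k+1$ mutually orthogonal vectors that are independent of $Q$. Hence $Z$ has the law of $(a_0^{1/2}\mathbf v_0,\dots,a_k^{1/2}\mathbf v_k)$, where $(\mathbf v_j)$ is a uniform orthonormal frame independent of $(a_j)$. It remains to study $(a_j)$.

Given $(\xi,J)\in G$, the $a_j$ are independent. They are distributed as $(\xi_j+\sigma\zeta)^2$ for $j\in S$, and as $\sigma^2\chi^2_{d_j}$ for the other indices, including 0. Use the same conditional laws off $G$, except that there $a_0\sim\mathcal N(\nu,2n)$, with $\nu=\nu(S,\sigma)$. Removing the conditioning on $G$ changes the joint law by at most $P(G^c)$ in total variation.

Once it is removed, (3.1) shows that

$$a_1,\dots,a_k\ \text{ are independent copies of }\ (b^{1/2}+2^{1/2}\zeta)^2,\tag{3.3}$$

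whatever $S$ and $\sigma$ may be.

We now replace $a_0$ by an independent $\mathcal N(\nu,2n)$ variable. By the local central limit theorem, the total variation distance between $\chi_d^2$ and $\mathcal N(d,2d)$ tends to 0 as $d\to\infty$. The distance between $\mathcal N(x',v')$ and $\mathcal N(x,v)$ is at most $C_1(|x'-x|v^{-1/2}+|v'/v-1|)$, with $C_1$ absolute. So the replacement changes the joint law by at most

$$o(1)+C_1E\Big[1_G\Big(\frac{|\sigma^2d_0-\nu|}{(2n)^{1/2}}+\Big|\frac{\sigma^4d_0}n-1\Big|\Big)\Big].\tag{3.4}$$

Here $\sigma^2d_0-\nu=-\sum_{j\notin S}(\sigma^2N_j-b-2)$ has mean 0 and variance at most $14kb$. On $G$, we also have $1-2kb/n\le\sigma^4d_0/n\le(1+\eta)^2$. Thus (3.4) is at most $C\eta^{1/2}+o(1)$.

The required kernel takes the positive part of its input as $a_0$, draws $a_1,\dots,a_k$ according to (3.3), and draws the frame. □

We next describe the risks of these problems. For any $S\subset\{1,\dots,k\}$, put

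$$\mathbf y_S=\sum_{j\in S}P_j\mathbf y,\qquad D_S(h)=\sum_{j=1}^k\{1_S(j)-m(\tau_j,h)\}^2 .$$

**LEMMA 3.1.**

(i) *Under $\Pi_{S,\sigma}$, uniformly in $S$, we have $\|\mathbf f-\mathbf y_S\|^2=O_P(k)$ and $\max_{j\ge1}|a_j/b-1|=o_P(1)$.*

(ii) *Every problem produced by the construction satisfies, for all $h$,*

$$\max\{|S|/2,\ (1-\gamma)bD_S(h)\}\le nEL_n(h)\le(1+\gamma)bD_S(h)+2k .$$

(iii) *Let $\theta(h)=\#\{j:\tau_j>h\}$. Then $|m(\tau_j,h)-1\{j\le\theta(h)\}|\le1/n$ for all $j$, with at most one exception. For $h=n^{-2\theta-1}$, $\theta\in\{0,\dots,k\}$, we have $\theta(h)=\theta$ and there is no exception.*

PROOF. The variable $\|\mathbf f-\mathbf y_S\|^2$ has law $\sigma^2\chi^2_{|S|}$. The variables in (3.3) have mean $b+2$ and variance $8b+8$. So (i) follows from Chebyshev's inequality, $k/b\to0$ and $P(G)\to1$.

Writing $m_j=m(\tau_j,h)$, we have

$$nEL_n(h)=\sum_{j\in S}\{(1-m_j)^2\xi_j^2+\sigma^2m_j^2\}+\sum_{j\notin S}m_j^2\sigma^2N_j .$$

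Part (ii) follows from the definition of $G$ and from $(1-m)^2+m^2\ge1/2$.

For (iii), at most one of the ratios $\tau_j/h$ lies in the open interval $(1/n,n)$, and none does when $h=n^{-2\theta-1}$. □

### 3.2. *Known variance.*

By rescaling, we may take $\sigma=1$. In this subsection $\eta=0$, so the error in Proposition 3.1 is $o(1)$.

**THEOREM 3.1.** *Let $r_n\to\infty$, $r_n/s_n\to0$ and $s_n\le n$. Let $\mathcal P_n$ be the class of problems with $r_n\le R_n\le s_n$. For every sequence of probe-free estimators,*

$$\liminf_n\ \sup_{\mathcal P_n}\ \frac{E\|\mathbf f-\tilde{\mathbf f}\|^2}{R_n}\ge2,\tag{3.5}$$

*and, for every $\varepsilon>0$,*

$$\liminf_n\ \sup_{\mathcal P_n}\ P\Big\{\|\mathbf f-\tilde{\mathbf f}\|^2\ge(2-\varepsilon)\inf_hnL_n(h)\Big\}\ge\frac12.\tag{3.6}$$

PROOF. Take $b=3r_n$ and $k=2\ell+1$. Let $\ell\to\infty$ so slowly that $k/b\to0$ and $kb/s_n\to0$. Then (3.2) holds with $\eta=0$. Put

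$$S_0=\{2,\dots,\ell+1\},\qquad S_1=\{\ell+2,\dots,2\ell+1\},\qquad\Pi_i=\Pi_{S_i,1}.$$

For either set, choose $j\in S_i$. Since $1\notin S_i$ and $m(\tau_1,h)\ge m(\tau_j,h)$, the terms with indices 1 and $j$ give $D_{S_i}(h)\ge1/2$ for all $h$. By Lemma 3.1(ii), $R_n\ge(1-\gamma)b/2\ge r_n$.

For upper bounds, use $h=n^{-2\ell-3}$ for $S_0$ and $h=\infty$ for $S_1$. Lemma 3.1 gives

$$R_n\le(1+o(1))\,b\ \text{ under }\Pi_0,\qquad R_n\le(1+o(1))\,\ell b\ \text{ under }\Pi_1.\tag{3.7}$$

Thus both laws are carried by $\mathcal P_n$.

Consider the event

$$A=\{\|\tilde{\mathbf f}-\mathbf y_{S_0}\|^2\le\ell^{1/2}b\},$$

which depends only on $Z$ and the auxiliary variable. Since $|S_0|=|S_1|$, Proposition 3.1 gives $\Pi_0(A)-\Pi_1(A)\to0$. It suffices to argue along subsequences on which both probabilities tend to some $p$.

Under $\Pi_0$, on the event $A^c$, Lemma 3.1(i) and (3.7) give

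$$\|\mathbf f-\tilde{\mathbf f}\|^2/R_n\ge(1-o_P(1))\,\ell^{1/2}.\tag{3.8}$$

Under $\Pi_1$, we have

$$\|\mathbf y_{S_0}-\mathbf y_{S_1}\|^2=\sum_{j=2}^ka_j=(2+o_P(1))\ell b .$$

So, on the event $A$, the triangle inequality, Lemma 3.1(i) and (3.7) give

$$\|\mathbf f-\tilde{\mathbf f}\|^2/R_n\ge2-o_P(1).\tag{3.9}$$

If $p<1$, the expected ratio under $\Pi_0$ tends to infinity. If $p=1$, its lower limit under $\Pi_1$ is at least 2. A supremum over $\mathcal P_n$ is at least an average over $\mathcal P_n$, and (3.5) follows.

Proposition 2.1 holds along every sequence of problems in $\mathcal P_n$, hence uniformly over $\mathcal P_n$. We may therefore replace $R_n$ by $\inf_hnL_n(h)$ in (3.8) and (3.9). Since $\max(p,1-p)\ge1/2$, we obtain (3.6). □

We turn to the second constant in (1.2).

**THEOREM 3.2.** *Let $\mathcal Q_n$ be the class of problems with $n^{1/5}/5\le R_n\le3n^{1/5}$. For every sequence of probe-free selectors,*

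$$\liminf_n\ \sup_{\mathcal Q_n}\ n^{-1/2}E\|\mathbf f-M(\tilde h)\mathbf y\|^2\ge2/\sqrt\pi .$$

*For arbitrary probe-free estimators, the same holds with the constant $1/(2\sqrt\pi)$.*

PROOF. Take $k=\lfloor n^{1/5}\rfloor$, $b=n^{1/3}$ and $S=\{1,\dots,\theta\}$, where $\theta$ is an integer in $[k/2,k]$. By Lemma 3.1(ii) and (iii), $k/4\le R_n\le2k+o(1)$. So these problems belong to $\mathcal Q_n$.

Here $\nu(S,1)=n-(b+2)k+(b+1)\theta$. By Proposition 3.1, $Z$ can be simulated, with total variation error $o(1)$, from one observation with law $\mathcal N(t_\theta,1)$, where

$$t_\theta=(b+1)\theta/(2n)^{1/2}.$$

The values $t_\theta$ form a grid whose mesh tends to 0 and whose length, of order $n^{1/30}$, tends to infinity.

Fix $K>0$, and consider estimating $t$ from one $\mathcal N(t,1)$ observation with loss $\min\{|\tilde t-t|,K\}$. The minimax risk over an interval tends to $E\min\{|\zeta|,K\}$ as the length of the interval grows. To see this, take a normal prior of variance $v$ centered in the interval. The posterior mean is then a Bayes rule, by Anderson's lemma. Let the length, and then $v$, tend to infinity.

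The same limit holds on our grids. Indeed, the loss is bounded and Lipschitz, and the total variation distance between $\mathcal N(t,1)$ and $\mathcal N(t',1)$ is at most $|t-t'|$. Consequently, every randomized function $\tilde\theta$ of $Z$ satisfies

$$\max_\theta E\min\{|t_{\tilde\theta}-t_\theta|,K\}\ge E\min\{|\zeta|,K\}-o(1).\tag{3.10}$$

Given a selector, take $\tilde\theta=\theta(\tilde h)$. By Lemma 3.1(iii),

$$\|\mathbf y_S-M(\tilde h)\mathbf y\|^2=\sum_{j=1}^k\{1_S(j)-m(\tau_j,\tilde h)\}^2a_j\ge(1-1/n)^2\,(|\tilde\theta-\theta|-1)\min_{j\ge1}a_j .$$

Both $k$ and $b$ are $o(n^{1/2})$. So Lemma 3.1(i) gives, uniformly in $\theta$,

$$\min\{(2n)^{-1/2}\|\mathbf f-M(\tilde h)\mathbf y\|^2,K\}\ge\min\{|t_{\tilde\theta}-t_\theta|,K\}-o_P(1).$$

The two minima are bounded, so we may take expectations and apply (3.10). Letting $K\to\infty$ proves the first assertion, since $2^{1/2}E|\zeta|=2/\sqrt\pi$.

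Given an arbitrary estimator, let $\tilde\theta$ minimize $\|\tilde{\mathbf f}-\mathbf y_{\{1,\dots,\theta'\}}\|$ over $\theta'$. By the triangle inequality,

$$\|\tilde{\mathbf f}-\mathbf y_S\|^2\ge\tfrac14|\tilde\theta-\theta|\min_{j\ge1}a_j .$$

The same argument then applies, with a loss of a factor 4. □

**COROLLARY 3.1.** *Let $\sigma$ be known and $\alpha,\beta\ge0$. Some probe-free selector satisfies (1.3) uniformly over all problems if and only if $\alpha\ge2$ and $\beta\ge2/\sqrt\pi$.*

PROOF. Sufficiency follows from (1.2). Theorem 3.1, with $r_n=n^{2/3}$ and $s_n=n^{3/4}$, forces $\alpha\ge2$. Theorem 3.2 forces $\beta\ge2/\sqrt\pi$. □

The problems used in this proof satisfy (A.1) and (A.3). Randomized $C_L$ is therefore a.o. on them.

### 3.3. *Unknown variance.*

The last bound recalls the theorem of Bakushinskii (1984) on rules that ignore the noise level. That theorem concerns worst-case deterministic noise. In the setting below, the noise is white and ignoring its level is harmless as soon as one probe is allowed.

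**THEOREM 3.3.** *There is $\eta>0$ with the following property. For every sequence of probe-free estimators that do not use $\sigma$, there are a fixed $\sigma^2\in\{1,1+\eta/3\}$ and a sequence of problems satisfying (A.1), (A.2) and (A.3) such that*

$$\limsup_nP\{n^{-1}\|\mathbf f-\tilde{\mathbf f}\|^2\ge\eta/13\}\ge1/4 .$$

PROOF. Fix $\eta\in(0,1/8]$ such that $2C\eta^{1/2}<1/2$, with $C$ as in Proposition 3.1. Take $\ell=\lfloor n^{1/4}\rfloor$, $k=3\ell$ and $b=\eta n/k$. Let $\Pi_i=\Pi_{S_i,\sigma_i}$, where

$$S_0=\{1,\dots,2\ell\},\quad\sigma_0^2=1,\qquad\qquad S_1=\{1,\dots,\ell\},\quad\sigma_1^2=1+\eta/3 .$$

We first check the three conditions. By Lemma 3.1, $\ell/2\le R_n\le2k+o(1)$, which gives (A.1) and (A.3).

The rank of $X$ is at least $\ell(1-\gamma)b/\sigma_1^2\ge\eta n/4$. So, if $q=o(n)$, then $\lambda=\lambda_{q+1}$ is positive for large $n$. Let $c$ be the number of indices $i>q$ with $\lambda_i=\lambda$, so that $1\le c\le2b$. All smaller eigenvalues are at most $\lambda/n^2$. Hence

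$$\sum_{i>q}\lambda_i\le(c+1)\lambda,\qquad\sum_{i>q}\lambda_i^2\ge c\lambda^2 .$$

The ratio in (A.2) is therefore at most $4c/n\le8b/n$, which tends to 0.

Next, $\nu(S_0,\sigma_0)$ and $\nu(S_1,\sigma_1)$ both equal $n-\eta n/3+O(k)$, and $k=o(n^{1/2})$. By Proposition 3.1, the two laws of $Z$ are at total variation distance less than $1/2$ for large $n$. The events

$$A_i=\{\|\tilde{\mathbf f}-\mathbf y_{S_i}\|\ge\tfrac12\|\mathbf y_{S_0}-\mathbf y_{S_1}\|\},\qquad i=0,1,$$

cover the sample space. Thus $\Pi_0(A_0)+\Pi_1(A_1)\ge1/2$. For one fixed $i$, we then have $\Pi_i(A_i)\ge1/4$ for infinitely many $n$.

Under $\Pi_i$, on $A_i$, Lemma 3.1(i) gives

$$\|\mathbf f-\tilde{\mathbf f}\|^2\ge(1-o_P(1))\,\ell b/4=(1-o_P(1))\,\eta n/12 .$$

For each large $n$, choose a problem produced under $\Pi_i$ at which the probability in the statement is at least its average. □

## 4. Remarks.

**REMARK 4.1.** The randomness of the probe matters. Theorem 3.1 remains true if the estimator also receives the paths of up to $n/2$ nonrandom vectors, fixed before the problem is chosen. Carry out the construction in a subspace of dimension $\lceil n/2\rceil$ orthogonal to these vectors, and let $X$ vanish on its orthogonal complement. The extra paths are then zero. The extra coordinates of $\mathbf y$ are independent noise, which can be included in the auxiliary variable. In the worst case, one random probe thus achieves what $n/2$ fixed probes cannot.

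**REMARK 4.2.** Our examples have multiple eigenvalues, and for exact paths this is unavoidable. If the positive eigenvalues are known to be simple, they can almost surely be read from the poles of the rational function $h\mapsto M(h)\mathbf y$.

This recovery is unstable. Suppose that the estimator sees only $\mathbf y$ and the fits at finitely many prescribed positive values of $h$. Suppose also that each fit is perturbed by independent Gaussian errors of a prescribed positive variance, however small. For each $n$, move the eigenvalues in our construction slightly, so that they become positive and distinct. A sufficiently small move has an arbitrarily small effect on the law of the observations and on the bounds for $R_n$ used in Theorem 3.1. For such estimators, that theorem therefore holds with simple spectra.

**REMARK 4.3.** The lower bounds concern prediction loss and the worst case over designs. They do not exclude an a.o. probe-free rule on a class of designs whose spectra are known well enough to approximate the trace, such as splines with equally spaced data. We have also not determined the best coefficient of $\sigma^2n^{1/2}$ for estimators allowed to leave the ridge path. Theorems 2.1 and 3.2 place it between $1/(2\sqrt\pi)$ and $2/\sqrt\pi$.

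## REFERENCES

ADLER, R. J. and TAYLOR, J. E. (2007). *Random Fields and Geometry.* Springer, New York.

BAKUSHINSKII, A. B. (1984). Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.* **24** 181–182.

BLANCHARD, G., HOFFMANN, M. and REISS, M. (2018a). Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Statist.* **12** 3204–3231.

BLANCHARD, G., HOFFMANN, M. and REISS, M. (2018b). Optimal adaptation for early stopping in statistical inverse problems. *SIAM/ASA J. Uncertain. Quantif.* **6** 1043–1075.

CELISSE, A. and WAHL, M. (2021). Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. *J. Mach. Learn. Res.* **22**. arXiv:2004.08436.

CHUNG, J. and GAZZOLA, S. (2024). Computational methods for large-scale inverse problems: A survey on hybrid projection methods. *SIAM Rev.* **66** 205–284.

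CRAVEN, P. and WAHBA, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.* **31** 377–403.

GFRERER, H. (1987). An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates. *Math. Comp.* **49** 507–522.

GIRARD, D. A. (1989). A fast 'Monte-Carlo cross-validation' procedure for large least squares problems with noisy data. *Numer. Math.* **56** 1–23.

GIRARD, D. A. (1991). Asymptotic optimality of the fast randomized versions of GCV and $C_L$ in ridge regression and regularization. *Ann. Statist.* **19** 1950–1963.

GIRARD, D. A. (1998). Asymptotic comparison of (partial) cross-validation, GCV and randomized GCV in nonparametric regression. *Ann. Statist.* **26** 315–334.

HALL, P. and TITTERINGTON, D. M. (1987). Common structure of techniques for choosing smoothing parameters in regression problems. *J. Roy. Statist. Soc. Ser. B* **49** 184–198.

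KNEIP, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

LI, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* **14** 1101–1112.

MALLOWS, C. L. (1973). Some comments on $C_P$. *Technometrics* **15** 661–675.

MOROZOV, V. A. (1966). On the solution of functional equations by the method of regularization. *Soviet Math. Dokl.* **7** 414–417.

WIMMER, K., WU, Y. and ZHANG, P. (2014). Optimal query complexity for estimating the trace of a matrix. In *Automata, Languages, and Programming (ICALP 2014)* 1051–1062. Springer, Berlin.
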